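# Finite Termination on Every Quadratic Program, and a Square-Root Work Bound, for a Safeguarded Two-Phase Augmented Lagrangian Filter Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Friedlander and Leyffer proved that their two-phase augmented Lagrangian filter method terminates finitely if its iterates converge to a strictly complementary local minimizer. We show that convergence can fail on a three-variable problem, and we give a safeguarded method that, in exact arithmetic, terminates on every quadratic program. It returns a KKT point, a proof of infeasibility, or a ray of unbounded descent. For integer data the number of outer iterations is polynomial in the input length, even if the first phase is plain gradient projection stopped by the filter. With subspace minimization, any KKT point returned satisfies the weak second-order necessary condition. If each inner iteration also tries one random active set, following an idea of Aldous, the expected work on integer problems in standard form with $n$ variables is $2^{n/2}$ times a polynomial. A symbolic variant needs an expected $2^{n/2}\,\mathrm{poly}(m,n)$ arithmetic operations for arbitrary real data with $m$ equations. The general worst-case bounds that we know for earlier finite methods are of order at least $2^n$.

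**Key words.** nonconvex quadratic programming, augmented Lagrangian, filter methods, finite termination, degeneracy, randomized algorithms

**AMS subject classifications.** 65K05, 90C20, 90C26, 90C60

## 1. Introduction

Active-set methods for quadratic programs (QPs) stop at an exact answer, but they usually change one index at a time. Augmented Lagrangian methods need only projections onto simple bounds and can change many indices at once, but their guarantees are usually asymptotic. The method QPFIL of Friedlander and Leyffer [9] combines the two. Its first phase reduces an augmented Lagrangian until a filter accepts the iterate. Its second phase solves an equality-constrained QP on the predicted active set.

The main result of [9] (Theorem 4.2 and Corollary 4.3) is that QPFIL terminates finitely. It assumes that the iterates are bounded and converge to a local minimizer, that strict complementarity holds there, and that the second-phase system can be solved. It gives no bound on the number of iterations. The convergence assumption is a real restriction: in section 5, QPFIL oscillates forever on a problem whose unique solution satisfies all the usual regularity conditions.

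We keep the two phases and the filter acceptance rule. We add a bounding constraint, change the penalty rule, and remove dependent columns from the second-phase system. For the resulting method we prove the following, in exact arithmetic.

1. It terminates on every QP, with no assumption of feasibility, boundedness, rank, strict complementarity, or convergence (Corollary 3.6).
2. It takes $O(\log^2\kappa)$ outer iterations, where $\kappa$ is a condition number whose logarithm is polynomial in the input length for integer data. The first phase may consist of gradient-projection steps alone. For the safeguarded method, this answers the first question in [9, section 6].
3. With subspace minimization and random trial sets, each subproblem takes an expected $O(2^{n/2})$ inner iterations. This leads to an expected bound of $2^{n/2}$ times a polynomial on the total work (Theorem 4.2). The expectation is over the algorithm's random choices; the problem is arbitrary.

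### 1.1. The quadratic program

The problem is

$$\text{(GQP)}\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x)=c^Tx+\tfrac12x^THx\quad\text{subject to}\quad Ax=b,\quad x\ge0.$$

Here $H$ is symmetric and $A$ is $m\times n$, of any rank. We allow $m=0$.

**Notation.** Norms are 2-norms. The vector of ones is $e$, the $j$th unit vector is $e_j$, and $\operatorname{supp}x=\{j:x_j\neq0\}$. For the Hessian $G$ below, $G_J$ is a principal submatrix. For the matrix $M$ below, $M_B$ is a column submatrix and $M_B^\dagger$ is its pseudoinverse.

**Definition 1.1** (certificates). *A certificate for* (GQP) *is one of the following.*

* (K) *A KKT pair $(x,y)$: $Ax=b$ and $\min\{x,\,c+Hx-A^Ty\}=0$. It is* second order *if $d^THd\ge0$ whenever $Ad=0$ and $\operatorname{supp}d\subseteq\operatorname{supp}x$.*
* (F) *A vector $r$ with $A^Tr\ge0$ and $b^Tr<0$, which proves infeasibility.*
* (U) *A feasible ray $\{x+td:t\ge0\}$ along which $f\to-\infty$.*

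An unbounded problem may have certificates of both types (K) and (U). When the data are integers of absolute value at most $\Delta\ge2$, we write $L=(m+n)\log_2((m+n)\Delta)$.

### 1.2. Related work

Leyffer and Vanaret [15] extend the filter of [9] to nonlinear programs and prove asymptotic convergence. For nonconvex QPs that are feasible and bounded below, the proximal method QPALM [12] converges R-linearly, and PDNQP [5] inherits this guarantee. Zhang and Luo [22] obtain $O(\epsilon^{-2})$ complexity for approximate stationarity. Bounds on outer iterations for approximate solutions appear in [3, 11], and Ye [21] gives an interior method for approximate KKT points. These results do not give exact termination.

Exact termination is classical for feasible active-set methods [10] and for methods that project onto the whole feasible polyhedron [4]. Their worst-case bounds come from counting working sets, of which there are $2^n$. We know of no earlier bound with a smaller base for exact KKT points of general problems (GQP).

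A polynomial bound on total work is unlikely, because finding a KKT point is CLS-complete [8]. Kontogiannis, Pagourtzis, and Panageas [14] show that this persists with two negative eigenvalues, whereas one negative eigenvalue permits a polynomial algorithm. Finding a local minimizer is NP-hard [1].

Several ingredients below are borrowed. The sloping filter is from [6, 9]. Alternating gradient projection with subspace minimization follows [4, 17]. The column removal is the usual reduction to a basic solution, as in crossover for linear programming [16]. Combining random samples with descent is due to Aldous [2], who treated local search on the cube. Computing with a symbolic large parameter goes back at least to Jeroslow [13], and fixing random choices by counting sign patterns follows [7].

## 2. A safeguarded augmented Lagrangian filter algorithm

We first describe the method for feasible problems. Section 2.4 explains how the same method decides feasibility.

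### 2.1. The subproblem and the filter

Let $p=n+1$. We impose the bound $x_1+\dots+x_n\le\tau$ through a slack variable $x_p$:

$$\bar H=\begin{pmatrix}H&0\\0&0\end{pmatrix},\quad \bar c=\begin{pmatrix}c\\0\end{pmatrix},\quad \bar A=\begin{pmatrix}A&0\\e^T&1\end{pmatrix},\quad \bar b(\tau)=\begin{pmatrix}b\\\tau\end{pmatrix}.$$

The penalty parameter is $\tau^4$. Fix filter constants $\beta,\gamma\in(0,1)$ and $U>0$. Constants hidden in $O(\cdot)$ depend only on these. We always have $\tau\ge\tau_0$, where $\tau_0$ is a positive integer with

$$\tau_0^4\ge16a,\qquad a:=1+U+\|c\|+\|H\|.\tag{2.1}$$

For integer data we take $\tau_0=2^{O(L)}$.

Given $y\in\mathbb R^{m+1}$, put $r=\bar Ax-\bar b(\tau)$. The augmented Lagrangian is

$$\phi(x)=\bar c^Tx+\tfrac12x^T\bar Hx-y^Tr+\tfrac12\tau^4\|r\|^2=\text{const}+h^Tx+\tfrac12x^TGx,$$

where $G=\bar H+\tau^4\bar A^T\bar A$. For $x\ge0$ we have $\|\bar Ax\|\ge e^Tx\ge\|x\|$, so $x^TGx\ge(\tau^4-\|H\|)\|x\|^2$. Thus $\phi$ is coercive on the nonnegative orthant.

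At $x\ge0$ define

$$\tilde y=y-\tau^4r,\qquad g=\nabla\phi(x)=\bar c+\bar Hx-\bar A^T\tilde y.$$

Let $z_j=\max\{g_j,0\}$ if $x_j=0$, and $z_j=0$ otherwise. Then $z$ is the nearest vector to $g$ with $z\ge0$ and $x^Tz=0$. The filter measures are

$$\omega=\|g-z\|,\qquad\eta=\|r\|.$$

The measure $\omega$ replaces $\|\min\{x,g\}\|$ in [9]; the two vanish together.

The filter $\mathcal F$ initially contains $(U,0)$. A point is *acceptable* if

$$\omega\le\beta\omega'\quad\text{or}\quad\eta\le\beta\eta'-\gamma\omega\qquad\text{for every }(\omega',\eta')\in\mathcal F.\tag{2.2}$$

Every acceptable point has $\omega\le U$. Only pairs with $\omega'>0$ enter the filter, so every point with sufficiently small $\omega$ is acceptable.

### 2.2. The second phase

For $v=(x,z,y^+,y^-)$ define

$$Mv=\begin{pmatrix}z+\bar A^T(y^+-y^-)-\bar Hx\\\bar Ax\end{pmatrix},\qquad q(t)=\begin{pmatrix}\bar c\\\bar b(t)\end{pmatrix}=q^0+tq^1.$$

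The matrix $M$ does not involve the penalty parameter. Form $v\ge0$ from the first-phase point $x$, its vector $z$, and the positive and negative parts of $\tilde y$. Then $Mv-q(\tau)=(z-g,r)$, so

$$\|Mv-q(\tau)\|\le\omega+\eta.\tag{2.3}$$

While the columns of $M$ indexed by $\operatorname{supp}v$ are dependent, choose a null vector supported there that has a negative component. Move $v$ along it until a component vanishes. This preserves $v\ge0$ and $Mv$, and it happens at most $m+n+2$ times.

Let $B$ be the final support. Its columns are independent, and it is *complementary*: it never contains the indices of both $x_j$ and $z_j$. Solve the least-squares problems $w^i_B=M_B^\dagger q^i$ for $i=0,1$, with $w^i=0$ outside $B$, and set

$$w(t)=w^0+tw^1,\qquad\sigma(t)=Mw(t)-q(t).$$

Write $x(t)$, $z(t)$, and $y(t)=y^+(t)-y^-(t)$ for the parts of $w(t)$, and $x^1,z^1,y^1$ for their slopes. Let $\lambda(t)=z_p(t)$, the multiplier of the added bound.

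Suppose that $x+z>0$, that $\tilde y$ has no zero entry, and that the KKT matrix of the current active set is nonsingular. Then no column is removed, and $w(\tau)$ is the solution of the usual second-phase system for the bounded problem.

We call the iteration *exact* if $\sigma(\tau)=0$ and $w(\tau)\ge0$. There are two stopping tests, which the algorithm applies at $t=\tau$.

* (T1) If $\sigma\equiv0$, $w(t)\ge0$, and $\lambda\equiv0$, return the pair $(x(t),y(t))$.
* (T2) If $\sigma\equiv0$, $w(t)\ge0$, $w^1\ge0$, and $\lambda\not\equiv0$, return the ray from $x(t)$ in direction $x^1$.

The last component of each returned vector is discarded.

### 2.3. Minimizing the subproblem

We consider two inner methods. The first simply repeats the gradient-projection step

$$x^+=\max\{x-\alpha\nabla\phi(x),0\},\qquad\alpha=\Big(1+\sum_{i,j}|G_{ij}|\Big)^{-1},\tag{2.4}$$

until the iterate is acceptable.

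The second adds subspace minimization. Call $x\ge0$ a *face minimizer* if, for $J=\operatorname{supp}x$, the matrix $G_J$ is positive definite and $x_J=-G_J^{-1}h_J$. The origin counts as one. A face minimizer is determined by its support.

The procedure $\mathrm{Reduce}(x)$ repeats the following with $J=\operatorname{supp}x$.

* If $G_J$ is not positive definite, choose $d\ne0$ supported in $J$ with $d^TGd\le0$ and $\nabla\phi(x)^Td\le0$. Move along $d$ until a component vanishes.
* Otherwise let $u_J=-G_J^{-1}h_J$, with $u=0$ outside $J$. If $u_J>0$ or $J$ is empty, return $u$. If not, move toward $u$ until a component vanishes.

To fix $d$, let $K$ be the longest initial segment of $J$ with $G_K$ positive definite, and let $j$ be the next index. Up to a common sign, take $d_K=-\operatorname{adj}(G_K)G_{Kj}$ and $d_j=\det G_K$, with all other entries zero. Then $d^TGd=\det G_K\,\det G_{K\cup\{j\}}\le0$.

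Let $\nu$ be the number of positive eigenvalues of $H$, or any upper bound on it. Let $\mathcal J$ be the family of subsets of $\{1,\dots,p\}$ with at most $\nu+m+1$ elements, and put

$$N=|\mathcal J|\le2^{n+1}.$$

The matrix $G$ has at most $\nu+m+1$ positive eigenvalues, so $\mathcal J$ contains the support of every face minimizer.

> **Algorithm 1: Face method.**
>
> Set $x\leftarrow\mathrm{Reduce}(x)$. For $i=1,2,\dots$, while $x$ is not acceptable:
>
> 1. Set $x\leftarrow\mathrm{Reduce}(x^+)$, with $x^+$ from (2.4).
> 2. Choose a trial set $J_i\in\mathcal J$. If it is the support of a face minimizer $u$ with $\phi(u)<\phi(x)$, set $x\leftarrow u$.

One may instead continue Algorithm 1 until $\omega=0$. All statements about it cover both stopping rules.

### 2.4. Detailed algorithm statement

> **Algorithm 2: Safeguarded filter method.**
>
> Set $\tau\leftarrow\tau_0$ and $\mathcal F\leftarrow\{(U,0)\}$. For $k=1,2,\dots$:
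>
> 1. Choose a starting point $x\ge0$ and a multiplier estimate $y$ with $\|y\|\le\tau$.
> 2. Use either inner method to find an acceptable point, with measures $(\omega^k,\eta^k)$.
> 3. Perform the second phase. Stop if (T1) or (T2) holds at $t=\tau$.
> 4. If $\omega^k>0$, add $(\omega^k,\eta^k)$ to $\mathcal F$.
> 5. Double $\tau$ if the iteration is exact, or if $\eta^k>\max\{\omega^k,\ \beta\min_{i<k}\eta^i\}$.

An empty minimum is $+\infty$. The analysis allows any choice in step 1. In particular, one may use the first-order estimate $\tilde y$ or the result of a second-order linesearch as in [9], projected so that $x\ge0$ and $\|y\|\le\tau$.

If feasibility is unknown, we make two passes. The first applies Algorithm 2 to

$$\text{minimize}\quad\tfrac12\|Ax-b\|^2\quad\text{subject to}\quad x\ge0,\tag{2.5}$$

which is a feasible instance of (GQP) with no equations. If the resulting residual $Ax-b$ is nonzero, we return it. Otherwise the second pass applies Algorithm 2 to (GQP). Since $A^TA$ has at most $m$ positive eigenvalues, the same family $\mathcal J$ serves both passes.

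## 3. Global and finite termination

### 3.1. Preliminaries

We first check that the stopping tests give correct answers.

**Lemma 3.1.** *For any real $t$, test* (T1) *returns a certificate* (K)*, and test* (T2) *returns a certificate* (U)*. If the first-phase point is a face minimizer, the certificate* (K) *is second order.*

*Proof.* In both tests $\sigma\equiv0$, so for every $s$,

$$\bar c+\bar Hx(s)=z(s)+\bar A^Ty(s),\qquad\bar Ax(s)=\bar b(s).\tag{3.1}$$

Row $p$ of the first equation gives $y_{m+1}(s)=-\lambda(s)$. The second equation gives $\bar Ax^1=e_{m+1}$.

Under (T1), $y_{m+1}(t)=0$. Then (3.1), $w(t)\ge0$, and the complementarity of $B$ give the KKT conditions of (GQP).

Under (T2), $w(s)\ge0$ for $s\ge t$, so the ray is feasible. Complementarity gives $z(s)^Tx^1=0$. The derivative of the objective along the ray is therefore

$$(z(s)+\bar A^Ty(s))^Tx^1=-\lambda(s).$$

The function $\lambda$ is affine, nonnegative on $[t,\infty)$, and not identically zero. Hence the objective tends to $-\infty$.

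For the last claim, let $J$ be the support of the face minimizer, and let $I\subseteq J$ be the set of $x$-indices in $B$. Take $d$ as in Definition 1.1 and append $d_p=0$. Then

$$d'=d-(e^Td)x^1$$

is supported in $I$ and satisfies $\bar Ad'=0$. Thus $d'^T\bar Hd'=d'^TGd'\ge0$.

Under (T1), we have $\bar Hx^1=z^1+\bar A^Ty^1$ with $z^1_I=0$ and $y^1_{m+1}=0$. Hence $d'^T\bar Hx^1=0$ and $(x^1)^T\bar Hx^1=0$. It follows that $d^T\bar Hd=d'^T\bar Hd'\ge0$. ∎

We next define the condition number of a feasible problem. Let $B$ range over all sets of independent columns of $M$, and let $\ell(t)=\ell^0+t\ell^1$ range over the components of the corresponding $w(t)$ and $\sigma(t)$. Let $\kappa\ge2$ be the least number with these properties:

* (a) $\tau_0$, $\|b\|$, all $\|M_B^\dagger\|$, and all $|\ell^0|$ are at most $\kappa$;
* (b) $|\ell^1|\ge1/\kappa$ whenever $\ell^1\ne0$;
* (c) $|\ell(t)|\ge1/\kappa$ whenever $t$ is an integer and $\ell(t)\ne0$;
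* (d) some feasible point of (GQP) has $e^Tx\le\kappa$.

There are finitely many functions $\ell$, and the nonzero values of an affine function on the integers are bounded away from zero. So $\kappa$ is finite for all real data. The algorithm never uses it.

For integer data, the entries of $M_B^\dagger$ and the coefficients of $\ell$ are fractions with common denominator $\det(M_B^TM_B)$. By Hadamard's inequality, the numerators and the denominator are $2^{O(L)}$. A basic feasible point also has norm $2^{O(L)}$. Therefore

$$\log\kappa=O(L).\tag{3.2}$$

The same bound holds for (2.5), whose data are at most $m\Delta^2$ in absolute value.

### 3.2. Termination of the inner iterations

**Lemma 3.2.** *Reduce returns a face minimizer in at most $p+1$ passes, without increasing $\phi$. Both inner methods terminate. Each iteration of Algorithm 1 strictly decreases $\phi$, so that algorithm takes fewer than $N$ iterations.*

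*Proof.* In the first case of Reduce, $\phi(x+td)\le\phi(x)$ for all $t\ge0$. Coercivity then forces $d$ to have a negative component, so the step is well defined. In the second case, $\phi$ is convex on the segment from $x$ to $u$ and is least at $u$. Every pass that does not return shrinks the support. This proves the first claim.

For the step (2.4), the vector $z'=\nabla\phi(x)+(x^+-x)/\alpha$ satisfies $z'\ge0$ and $z'^Tx^+=0$. Thus $z'^T(x^+-x)\le0$. Since $\|G\|\le1/\alpha$,

$$\phi(x^+)\le\phi(x)-\frac{\|x^+-x\|^2}{2\alpha},\qquad\omega(x^+)\le\|\nabla\phi(x^+)-z'\|\le\frac2\alpha\|x^+-x\|.$$

As $\phi$ is bounded below on the orthant, repeated steps drive $\omega$ to zero and reach an acceptable point.

Algorithm 1 iterates only when $\omega>0$. Then $x^+\ne x$, so $\phi$ strictly decreases. There are at most $N$ face minimizers, and none is repeated. ∎

### 3.3. Termination of the outer iterations

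Until Corollary 3.6, (GQP) is assumed feasible. The next estimate needs only approximate stationarity in the subproblem.

**Lemma 3.3.** *Suppose that $\tau\ge\tau_0$, $\|y\|\le\tau$, $x\ge0$, and $\omega\le U$. Then $\eta\le2\kappa$. If $\tau\ge\kappa$, then $\eta\le\kappa^2/\tau$.*

*Proof.* Take any $u\ge0$ with $e^Tu=\tau$, and put $r'=\bar Au-\bar b(\tau)$. Since $z^T(u-x)\ge0$, we have $g^T(u-x)\ge-\omega\|u-x\|$. Substituting for $g$ gives

$$\tau^4r^T(r-r')\le(\|c\|+\|H\|\|x\|+U)\|u-x\|+\tau\|r-r'\|.$$

The last row of $\bar A$ gives $\|x\|\le\tau+\eta$, so $\|u-x\|\le2(\tau+\eta)$. If $\eta\ge2\|r'\|$, we obtain

$$\tfrac12\tau^4\eta^2\le2(a-1)(\tau+\eta)^2+\tfrac32\tau\eta\le2a(\tau+\eta)^2.$$

By (2.1), this implies

$$\tau^2\eta\le\tfrac12\tau_0^2(\tau+\eta)\le\tfrac12\tau_0^2\tau+\tfrac12\tau^2\eta.$$

In all cases, then, $\eta\le\max\{2\|r'\|,\ \tau_0^2/\tau\}$. The choice $u=\tau e_p$ has $\|r'\|=\|b\|$ and proves the first claim. If $\tau\ge\kappa$, property (d) gives a choice with $r'=0$, which proves the second. ∎

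The next lemma takes the place of active-set identification. It does not refer to any limit point.

**Lemma 3.4.** *Let $\tau$ be an integer. If $\omega+\eta<\kappa^{-2}$, the iteration is exact. If the iteration is exact and $\tau>\kappa^2$, then* (T1) *or* (T2) *holds, and $w^1\ge0$.*

*Proof.* The reduced vector $v\ge0$ is supported in $B$ and satisfies (2.3). Since $w(\tau)$ is a least-squares solution, $\|\sigma(\tau)\|<\kappa^{-2}$. Property (c) gives $\sigma(\tau)=0$. Also,

$$\|v-w(\tau)\|=\|M_B^\dagger(Mv-q(\tau))\|<1/\kappa.$$

Every component of $w(\tau)$ therefore exceeds $-1/\kappa$, and is nonnegative by (c).

If $\tau>\kappa^2$ and $\ell^1\ne0$, then $|\tau\ell^1|>\kappa\ge|\ell^0|$. So $\ell(\tau)$ is nonzero and has the sign of $\ell^1$. Hence $\sigma(\tau)=0$ implies $\sigma\equiv0$, and $w(\tau)\ge0$ implies $w^1\ge0$. One of the two tests applies, according to whether $\lambda\equiv0$. ∎

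**Theorem 3.5** (finite termination). *Let* (GQP) *be feasible. With either inner method and any choices in step 1, Algorithm 2 returns a certificate* (K) *or* (U) *after $O(\log^2\kappa)$ outer iterations, and $\tau<6\kappa^4$ throughout. If every subproblem is solved to $\omega=0$, the bound is $O(\log\kappa)$.*

*Proof.* Put $\delta=1/(3\kappa^2)$. By Lemma 3.4, an iteration with $\omega^k\le\delta$ and $\eta^k\le\delta$ is exact. We count the nonterminal iterations in three groups.

*Case 1 ($\tau$ is doubled).* Suppose that $\tau\ge3\kappa^4$. Lemma 3.3 gives $\eta^k\le\delta$. A doubling requires either exactness or $\omega^k<\eta^k$, and the latter now also implies exactness. By Lemma 3.4 the algorithm would have stopped in step 3. So $\tau$ is doubled only when $\tau<3\kappa^4$. This gives $\tau<6\kappa^4$ and $O(\log\kappa)$ doublings.

*Case 2 ($\tau$ is not doubled and $\omega^k\le\delta$).* The iteration is not exact, so $\eta^k>\delta\ge\omega^k$. By step 5, $\eta^k\le\beta\min_{i<k}\eta^i$. Along these iterations $\eta^k$ decreases by at least the factor $\beta$ and stays in $(\delta,2\kappa]$. There are $O(\log\kappa)$ of them.

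*Case 3 ($\omega^k>\delta$).* Cover $(\delta,U]$ by $O(\log\kappa)$ intervals of the form $(\beta^{j+1}U,\beta^jU]$. Suppose that $i<k$ are in this case and that $\omega^i,\omega^k$ lie in the same interval. Then $(\omega^i,\eta^i)$ is in the filter and $\omega^k>\beta\omega^i$. By (2.2),

$$0\le\eta^k\le\beta\eta^i-\gamma\delta.$$

Within one interval, the values $\eta^k$ therefore decrease by at least the factor $\beta$, and all but the last lie in $[\gamma\delta,2\kappa]$. Each interval receives $O(\log\kappa)$ iterations, for a total of $O(\log^2\kappa)$.

Case 3 is empty if all $\omega^k=0$. Every iteration is finite by Lemma 3.2, and the output is correct by Lemma 3.1. ∎

**Corollary 3.6** (arbitrary QPs). *For all real data $(H,A,b,c)$ with $H$ symmetric, the two-pass method returns a certificate after $O(\log^2\kappa)$ outer iterations, where $\kappa$ is the largest condition number of the passes performed. For integer data this is $O(L^2)$. If Algorithm 1 is the inner method, any certificate* (K) *is second order.*

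*Proof.* Problem (2.5) is feasible and bounded below, so the first pass returns a KKT point $x$. With $r=Ax-b$, we have $A^Tr\ge0$ and $x^TA^Tr=0$. Hence $b^Tr=-\|r\|^2$. If $r\ne0$, it is a certificate (F). Otherwise (GQP) is feasible and Theorem 3.5 applies again. The remaining claims follow from (3.2) and Lemma 3.1. ∎

## 4. Worst-case work

Degeneracy in the equations plays no role in the subproblem. Algorithm 1 makes strict progress at every iteration, and each of its iterates can be recovered from its support by one linear solve. These two facts let us apply Aldous's sampling idea to every QP.

We use the following form of Warren's theorem [20, 18]. There is an absolute constant $C$ such that $S\ge D$ real polynomials of degree at most $d$ in $D$ variables realize at most $(CdS/D)^D$ sign vectors in $\{-1,0,1\}^S$.

**Theorem 4.1** (inner iterations). *Let $T$ be the number of iterations in one call of Algorithm 1.*

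1. *If the trial sets are independent and uniform in $\mathcal J$, then for every subproblem, every starting point, and every integer $t\ge0$,*
$$\Pr(T>t)\le\exp(-t^2/(2N)),\qquad\mathbb E\,T\le1+\sqrt{\pi N/2}.$$
2. *There is a fixed list of trial sets, depending only on $\mathcal J$, for which $T=O(n^{3/2}\sqrt N)$ for every subproblem and every starting point.*

*Proof.* Order the face minimizers by increasing value of $\phi$, breaking ties by a fixed order of their supports. Let $\mathcal S_j$ consist of the supports of the first $j$. This ordering does not depend on the trial sets.

Suppose that $T>t$, and let $u^i$ be the point after iteration $i$. The values $\phi(u^0),\dots,\phi(u^{t+1})$ strictly decrease, so there are at least $t+2$ face minimizers. For $1\le i\le t$, at least $t+1-i$ of them have value below $\phi(u^i)$. In particular, this holds for all those with supports in $\mathcal S_{t+1-i}$. Had $J_i$ been such a support, step 2 would have produced a value below $\phi(u^i)$. Therefore

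$$J_i\notin\mathcal S_{t+1-i}\qquad(i=1,\dots,t).\tag{4.1}$$

By independence, (4.1) has probability

$$\prod_{j=1}^t(1-j/N)\le\exp(-t^2/(2N)).$$

Summing over $t\ge0$ and comparing with an integral proves part 1.

For part 2, the event (4.1) depends on the subproblem only through the ordered list of supports of its face minimizers. The face minimizer with support $J$ has value $\text{const}-\frac12h_J^TG_J^{-1}h_J$. Hence the ordered list is determined by the signs of the following polynomials in $(G,h)$, for $J,K\subseteq\{1,\dots,p\}$:

* the minors $\det G_J$;
* the entries of $\operatorname{adj}(G_J)h_J$;
* the differences $\det G_K\;h_J^T\operatorname{adj}(G_J)h_J-\det G_J\;h_K^T\operatorname{adj}(G_K)h_K$.

These are at most $2\cdot4^p$ polynomials of degree at most $2p+1$ in $p(p+3)/2$ variables. By Warren's theorem, only $2^{O(p^3)}$ ordered lists occur.

Take $t=\lceil C'p^{3/2}\sqrt N\rceil$ with $C'$ a large absolute constant. By the union bound, with probability at least $1/2$ the sequence $J_1,\dots,J_t$ violates (4.1) for every ordered list with at least $t+2$ members. Such a sequence gives $T\le t$ for all subproblems and starting points. ∎

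**Theorem 4.2** (total work). *Use Algorithm 1 with independent uniform trial sets, and recall that $\sqrt N\le2^{(n+1)/2}$.*

1. *For every* (GQP)*, the two-pass method takes an expected $O(\sqrt N\log^2\kappa)$ inner iterations in total.*
2. *Let the data be integers and the filter constants rational. Suppose that each choice in step 1 of Algorithm 2 is produced in $\mathrm{poly}(L)$ bit operations. Then the method takes an expected $\sqrt N\,\mathrm{poly}(L)$ bit operations.*
3. *For arbitrary real data, a variant that treats $\tau$ symbolically finds a certificate in an expected $\sqrt N\,\mathrm{poly}(m,n)$ arithmetic operations and comparisons.*

*In each case the output is always correct, and any certificate* (K) *is second order. Given the list in Theorem 4.1, the bounds in parts 2 and 3 hold deterministically.*

*Proof.* Corollary 3.6 bounds the number of calls of Algorithm 1 on every run. Theorem 4.1 bounds the expected length of each call, conditionally on the past. This proves part 1.

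For part 2 we must bound the lengths of the numbers. Since $\tau<6\kappa^4$, the data $G,h$ have polynomial length. So do all face minimizers, the gradient-projection steps taken from them, and the vectors $u$ and $d$ in Reduce. With $j$ the blocking index, a pass of Reduce replaces $x$ by

$$x-\frac{x_j}{d_j}d\qquad\text{or}\qquad\frac{x_ju-u_jx}{x_j-u_j}.\tag{4.2}$$

Write $x=X/\xi$ with a common denominator $\xi$. After the denominators of $d$ or $u$ are cleared, either update is a linear map of $(X,\xi)$ whose integer coefficients have polynomial length. Lengths therefore grow only additively over the at most $p$ updates. The point returned is again a face minimizer, so there is no growth from one iteration to the next.

The second-phase updates have the first form in (4.2), with null vectors given by Cramer's rule, so the same argument applies. The tests involving norms can be decided by squaring. Each inner iteration and each second phase thus costs $\mathrm{poly}(L)$ bit operations. Part 2 follows from part 1 and (3.2).

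For part 3, in each pass we perform one outer iteration, starting from $x=0$ and $y=0$, and run Algorithm 1 until $g=z$. We compute with rational functions of $\tau$ and give each the sign that it has for large $\tau$. This sign is read from the leading coefficients. All ties are broken by index.

Any finite part of this computation follows the same branches as the ordinary computation for all sufficiently large integers $\tau$. By Lemma 3.2 it uses fewer than $N$ trial sets. There are finitely many such trial sequences, so a single integer $\tau\ge3\kappa^4$ reproduces all the symbolic runs. Theorem 4.1 therefore bounds their number of inner iterations.

For that integer $\tau$, Lemmas 3.3 and 3.4 show that the set $B$ obtained satisfies $\sigma\equiv0$, $w(\tau)\ge0$, and $w^1\ge0$. The vectors $w^0,w^1$ are real and depend only on $B$. A ratio test finds a real $t$ with $w(t)\ge0$, and Lemma 3.1 gives the certificate. The two passes combine as in Corollary 3.6.

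It remains to bound the degrees. The entries of $G$ and $h$ have degree at most five in $\tau$. Face minimizers, the gradient-projection steps from them, and the vectors $u,d$ have numerators and common denominators of degree $O(n)$. By (4.2), degrees grow additively within Reduce and remain $O(n^2)$. The second-phase null vectors are real and do not increase degrees. Determinants can be computed by evaluation and interpolation. Thus each symbolic inner iteration, and the second phase, costs $\mathrm{poly}(m,n)$ real operations.

The final statement follows by using part 2 of Theorem 4.1 in place of part 1. ∎

For fixed $m$ and $\nu$, the factor $\sqrt N$ is $O(n^{(\nu+m+1)/2})$.

## 5. An example on which QPFIL does not terminate

Oscillation of the method of multipliers with a bounded penalty is known; see Wang, Yin, and Zeng [19]. The following example shows that the filter, penalty rule, and second-order step of [9] do not prevent it:

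$$\text{minimize}\quad(x_1-x_2)(x_3-1)+\tfrac1{40}(x_1-x_2)^2\quad\text{subject to}\quad x_1+x_2=1,\quad x_3=1,\quad x\ge0.\tag{5.1}$$

The only KKT point is $(\frac12,\frac12,1)$. No bound is active there, $A$ has full row rank, and $H$ is positive definite on the null space of $A$.

**Proposition 5.1.** *Apply QPFIL* [9, Algorithm 3] *to* (5.1) *with initial penalty $10$, initial multiplier $(0,1)$, and global minimization of each subproblem. The iterates are bounded, and $|x^k_1-x^k_2|\ge0.9$ for every $k\ge1$. In particular, the method does not terminate.*

*Proof.* We show that the multiplier stays in

$$Y=\{y:|y_1|\le1,\ \tfrac12\le|y_2|\le2\}.$$

Let $y\in Y$, and put $t=x_1-x_2$, $s=x_1+x_2$, and $u=x_3-1$. Minimizing the augmented Lagrangian over all real $u$ gives $u=(y_2-t)/10$. Up to a constant, what remains is

$$-t^2/40+y_2t/10-y_1(s-1)+5(s-1)^2,\qquad|t|\le s.$$

This is concave in $t$, and its unique minimizer is

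$$t=-s\operatorname{sign}y_2,\qquad s=\frac{10+y_1+|y_2|/10}{9.95}\in[0.9,1.13].$$

Here $|u|<1$, so $x_3>0$ and this point solves the subproblem. Its dual infeasibility is zero, so the filter accepts it.

On its two free variables, the constraint matrix is the identity and the least eigenvalue of the objective Hessian exceeds $-1$. The threshold $2\rho_{\min}$ of [9] is therefore below $2$. Neither restoration nor a penalty increase occurs.

The first-order multiplier is $(-s/20-|y_2|/10,\ -s\operatorname{sign}y_2)$. The equality-constrained QP on the same active set has $t=-\operatorname{sign}y_2$ and multiplier $(1/20,-\operatorname{sign}y_2)$. Whether or not the linesearch succeeds, the next iterate lies on the segment between these two primal-dual points. Every point of that segment has its multiplier in $Y$ and $|t|\ge0.9$. The claim follows by induction. ∎

The argument also applies when the second-order steps are omitted. So the curvature condition in [9, Theorem 3.8] cannot by itself replace the convergence assumption.

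## 6. Discussion and conclusions

With the safeguards above, a two-phase augmented Lagrangian filter method terminates exactly on every QP. The filter also bounds the number of outer iterations, polynomially for integer data. Random trial sets reduce the bound on inner iterations from the number of candidate active sets to its square root.

The results have several limits. They assume exact arithmetic, and we report no numerical experiments. The penalty may become as large as a power of $\kappa$, which affects the conditioning of the first phase but not the second-phase matrix. A second-order KKT point need not be a local minimizer when strict complementarity fails.

Two questions remain. The list in Theorem 4.1 is shown only to exist; can one be constructed within the same time bound? And can the structure of a QP be used to lower the exponent $n/2$ in general?
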